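# CERTIFIED EXPLORATION WITHOUT COVERAGE: RUNNING ANY CERTIFICATE ON AN OFFLINE ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-step regret certificate says how little a learner may explore when its predictor is trained online. We ask whether it may explore equally little when contexts are IID and the predictor is only refitted offline. Acting on the latest fit cannot work: every such method can suffer $\Omega(\sqrt T)$ regret when the optimal loss is zero. Keeping the earlier fits does work. For contextual bandits, we run any certified rule, including MinCE, with polylogarithmically many oracle calls, retaining its exploration savings and, up to logarithms, its first-order regret. For general decision problems, we turn an offline oracle into an online one along the trajectory of an arbitrary rule. The error grows by a factor $\mathcal O(d\log^2T)$, where $d$ is the entropy of the models possible at a single context. The decision-estimation coefficient therefore bounds offline regret with no coverage or convexity condition. A lower bound shows that the factor $d$ is necessary.

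## 1 INTRODUCTION

Regression-oracle reductions convert predicted losses into a distribution over actions (Foster & Rakhlin, 2020; Foster & Krishnamurthy, 2021). With an online oracle, their analysis needs only a one-step inequality. Anonymous (2027) uses this inequality as a certificate and proposes MinCE, which plays the least exploratory allocation that passes it.

Predictors are often trained offline, on occasional batches. The standard analysis then asks for *coverage*: today's allocation must sample enough that tomorrow's fit is accurate at any action it might recommend (Simchi-Levi & Xu, 2022; Qin & Zhang, 2026). A rule built to minimize exploration gives up this property. The offline variant of MinCE restores it by squeezing predictions into $[1/4,3/4]$, and loses both the first-order bound and the savings on confidently bad actions (Anonymous, 2027, Appendix F). Must the exploration that a certificate removes be put back when the oracle is offline?

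We show that it need not be. At each context, we read the successive fits as feedback in a small deterministic learning problem. The oracle's error at that context is unknown and may be large. We prove bounds that are linear in this error, so they can be averaged over contexts.

We obtain four results.

1. **Freezing fails** (Proposition 1). No rule that acts on the latest fit alone has a first-order guarantee, whatever its epoch schedule.
2. **Offline MinCE without rescaling** (Theorem 2, Proposition 3). The algorithm Ramp runs any certified rule for $A$ actions with $\mathcal O(\log^2(AT))$ oracle calls. If the oracle has risk $\beta/n$ and the optimal loss is at most $\bar L$, it gives MinCE regret $\widetilde{\mathcal O}(\sqrt{A\bar L\beta}+A\beta)$ and preserves its exploration law.
3. **Any certificate can be run offline** (Theorem 4, Corollary 5). The algorithm Ladder leaves an arbitrary rule unchanged and supplies predictions with cumulative error $\mathcal O(d\beta\log^2T)$. The bound is independent of the numbers of actions and contexts.
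4. **The price of an offline oracle** (Theorem 6). Some certificate gives regret $\eta\beta$ with an online oracle of error $\beta$, while every black-box offline reduction suffers $\Omega(\eta d\beta)$.

Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 PROBLEM SETTING

Fix a horizon $T\ge2$ and a finite action set $\mathcal A$ of size $A\ge2$. In round $t$ the learner sees $x_t$, draws $a_t\sim p_t\in\Delta_A$, and observes an outcome that includes a loss in $[0,1]$.

A *local model* is a vector $f\in\mathcal Y^{\mathcal A}$ whose entry $f_a$ determines the mean loss of action $a$. In contextual bandits, $\mathcal Y=[0,1]$ and $f_a$ is that mean. In general $f_a$ may be the law of the whole outcome, such as the trajectory of a policy $a$. Let $r(f,p)$ be the mean loss of $p$ under $f$ minus the smallest mean loss of an action.

**Assumption 1** (IID contexts and realizability). *Contexts are IID, and the law of each outcome given the past depends only on $(x_t,a_t)$. The true local model $f^*(x)$ belongs to a known class $\mathcal G\subseteq\mathcal Y^{\mathcal A}$ for every $x$.*

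The class $\mathcal G$ describes one context. The dependence of $f^*$ on $x$ is described by a regression class $\mathcal F$ that only the oracle uses. We write $\mathrm{Reg}(T)=\mathbb E\sum_t r(f^*(x_t),p_t)$, and $L^*$ for the expected total loss of the optimal policy.

**Assumption 2** (Offline oracle for a divergence $D$). *For some $\beta\ge1$, given $n\le T$ independent examples from any fixed policy $p(\cdot\mid x)$, the oracle returns a fit $\widehat f$ with*
$$\mathbb E\sum_a p(a\mid x)\,D\big(f^*(x)_a,\widehat f(x)_a\big)\le\beta/n,$$
*where the expectation is over the fit and a fresh context $x$.*

We use two divergences. The first is the Bernoulli divergence $\mathrm{KL}$, with fits in $(0,1)$. The second is $\delta^2$, for any metric $\delta\le1$ on $\mathcal Y$. In that case we write
$$\|y-z\|_p^2=\sum_ap_a\,\delta(y_a,z_a)^2 .$$
Least squares and maximum likelihood are the standard oracles for absolute and normalized Hellinger distance. Clipping Bernoulli predictions to $[1/T,1-1/T]$ turns a Hellinger oracle into a KL oracle at a cost of $\mathcal O(\log T)$ in $\beta$.

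**Definition 1** (Certified rules). A *rule* is a map $P$ from prediction vectors to $\Delta_A$. It is *KL-certified with $(\rho,\eta)$* if, for all $y\in(0,1)^A$ and $f\in[0,1]^A$, the allocation $q=P(y)$ satisfies
$$(1-\rho)\,q^\top f-\min_af_a\le\eta\sum_aq_a\mathrm{KL}(f_a\|y_a).\tag{1}$$
It is *$\delta$-certified with $(\alpha,\eta)$*, where $\alpha$ is a function on $\mathcal G$, if for all $y\in\mathcal Y^{\mathcal A}$ and $f\in\mathcal G$,
$$r(f,P(y))\le\alpha(f)+\eta\|y-f\|_{P(y)}^2.\tag{2}$$

We use two facts about MinCE with parameter $\gamma\ge10A$ (Anonymous, 2027, Theorems 5 and 6). Its rule is KL-certified with $(5A/\gamma,14\gamma)$. If $y_b\in[1/10,1/2]$ and $y_a\ge1-e^{-L_a}$ with $L_a\ge4$ for all $a\ne b$, then
$$1-P(y)_b\le\Big(1+\frac1T\Big)\frac{3}{56\gamma}\sum_{a\ne b}\frac1{L_a}.\tag{3}$$

All maps are assumed measurable, ties are broken by index, and $\mathcal O(\cdot)$ hides absolute constants.

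## 3 PROPOSED ALGORITHMS: RAMP AND LADDER

**Replay.** Both algorithms use epochs of predetermined lengths $n_1,n_2,\dots$, truncated at round $T$. After each epoch $j$ except the last, they fit $\widehat f_j$ on that epoch's data.

We describe each algorithm at a single context $x$, as a deterministic procedure that computes an allocation $p_j$ from the vectors $z_i=\widehat f_i(x)$, $i<j$. When a context arrives, the learner replays this procedure from the start using its stored fits. The context need not have appeared before.

The policy is thus fixed within each epoch. Let $x$ be a context drawn independently of the whole run, and put $f=f^*(x)$. Conditioning on the history at the start of each epoch gives
$$\mathrm{Reg}(T)=\mathbb E\sum_jn_j\,r(f,p_j),\qquad \mathbb E\Big[n_j\sum_ap_{j,a}D(f_a,z_{j,a})\Big]\le\beta.\tag{4}$$
The first identity also holds with prediction error in place of regret.

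**Limiting the growth of probabilities.** An offline oracle can almost freely misreport a rarely played action as good. Ramp therefore caps each action's probability at a multiple of its past average.

---
**Algorithm 1** Ramp, at one context

**Input:** a KL-certified rule $P$. Set $K=\lceil50\log(AT)\rceil$.

Play uniformly in epoch 1, of length $n_1=K$. For $j\ge2$, let $t_j=\sum_{i<j}n_i$ and $n_j=\lfloor t_j/K\rfloor$, and do the following.

1. Set $N_a=\sum_{i<j}n_ip_{i,a}$, $\ \bar p_a=N_a/t_j$, and $y_a=N_a^{-1}\sum_{i<j}n_ip_{i,a}z_{i,a}$.
2. Form $u\in\Delta_A$ by filling actions in increasing order of $y_a$, subject to $u_a\le K\bar p_a$. Let $\mu$ be the prediction of the last action to receive mass.
3. Set $\tilde y_a=\max\{y_a,\mu\}$, $\ q=P(\tilde y)$, and $q'_a=\min\{q_a,K\bar p_a\}$.
4. Play $p_j=\frac12q'+\big(1-\frac12\sum_aq'_a\big)u$.

---

**Testing predictions before relying on them.** Ladder handles structured problems, where the rule may ignore almost all actions. It tries each new prediction on epochs of doubling length. Once a fit contradicts the prediction, it falls back on one tested earlier.

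Let $\mathcal G_0$ be a finite set such that every $f\in\mathcal G$ has some $g\in\mathcal G_0$ with $\max_a\delta(f_a,g_a)\le T^{-1/2}$. Put $d=\max\{1,\log|\mathcal G_0|\}$.

For a distribution $w$ on $\mathcal G_0$ and $v\in\mathcal Y$, let $R_a(v)$ be the least $R$ with $w\{g:\delta(g_a,v)\le R\}>1/2$. The *median* of $w$ is the vector $y$ whose entry $y_a$ minimizes $R_a$ over $\{g_a:g\in\mathcal G_0\}$.

To *use* a prediction $y$ for an epoch is to play $P(y)$. If the epoch has length $n$ and produces the fit $z$, its *discrepancy* is $n\|y-z\|_{P(y)}^2$.

---
**Algorithm 2** Ladder, at one context

**Input:** any rule $P$. Set $W=2\lceil16d\rceil$ and $\theta_0=1$.

Stage $s=0,1,\dots$ consists of $W$ *ladders*. Each ladder has $s+1$ epochs, of lengths $1,2,\dots,2^s$. In stage $s$:

1. Give every $g\in\mathcal G_0$ weight one.
2. For each ladder $k=1,\dots,W$:
   - Let the *challenger* $y$ be the median of the normalized weights.
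   - Use $y$ until the ladder ends or an epoch has discrepancy above $\theta_s$. The latter event is a *failure*.
   - At a failure, with epoch length $n$ and fit $z$, halve the weight of every $g$ with $n\|g-z\|_{P(y)}^2>\theta_s/36$. Use the reserve $v_{\lceil k/2\rceil}$ for the rest of the ladder.
3. Among the $W$ predictions used in the last epochs of the ladders, keep the $W/2$ with the smallest discrepancies in those epochs. They become the reserves $v_1,\dots,v_{W/2}$.
4. Let $m_s$ be the largest discrepancy kept, and set $\theta_{s+1}=1+m_s/2$.

---

Stage 0 needs no reserves, since its ladders have one epoch. Neither algorithm takes $\beta$ as an input.

## 4 THEORETICAL GUARANTEES

Section 4.1 shows that earlier fits must be kept. Sections 4.2 and 4.3 analyze the two algorithms, and Section 4.4 gives the lower bound.

### 4.1 Freezing the latest fit loses the first-order guarantee

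A reduction is *frozen* if it has predetermined epochs and rules $P_j$, plays a fixed allocation in epoch 1, and plays $P_j(\widehat f_{j-1}(x))$ in epoch $j\ge2$. The offline variant of MinCE has this form.

**Proposition 1** (Failure of frozen reductions). *For every frozen reduction with two actions, there are an instance with $L^*=0$ and a KL oracle with $\beta=2+\log T$ such that $\mathrm{Reg}(T)\ge\sqrt{T/2}-1$.*

A first-order bound would be polylogarithmic here. No choice of rescaling, exploration parameter or schedule repairs the loss.

### 4.2 Ramp preserves first-order regret and low exploration

**Theorem 2** (Offline regret of every KL-certified rule). *Let Assumptions 1 and 2 hold with $D=\mathrm{KL}$. Let $P$ be KL-certified with $0\le\rho\le1/2$ and $\eta\ge4$, and put $B=\beta\log^3(AT)$. Ramp makes $\mathcal O(\log^2(AT))$ oracle calls and satisfies*
$$\mathrm{Reg}(T)=\mathcal O\big((\rho+1/\eta)L^*+\eta B\big).$$
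*In particular, if $\bar L\ge L^*$, the MinCE rule with $\gamma=\max\{10A,\sqrt{A\bar L/B}\}$ gives*
$$\mathrm{Reg}(T)=\mathcal O\big(\sqrt{A\bar LB}+AB\big).$$

This is the online guarantee of MinCE with $B$ in place of the oracle's online regret.

**Proposition 3** (Exploration of Ramp). *Fix a context. In an epoch $j\ge2$, let $b$ be the greedy action of $y$. If $\bar p_b\ge1/K$, then*
$$p_{j,a}\le\tfrac12P(y)_a\qquad(a\ne b).$$
*Each action is greedy with $\bar p_b<1/K$ in at most $K/8$ epochs. If the greedy action never changes, these epochs end by round $2K$.*

Each $y_a$ is an average of fits. Suppose that all fits at a context satisfy the hypotheses of (3), with the same $b$ and $L_a$. Then so does $y$, and after round $2K$ Ramp with the MinCE rule explores there with probability at most $\frac3{56\gamma}\sum_{a\ne b}L_a^{-1}$. This holds however large the $L_a$ are.

### 4.3 Ladder runs any certificate offline

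**Theorem 4** (Online accuracy from an offline oracle). *Let Assumptions 1 and 2 hold with $D=\delta^2$. For every rule $P$, Ladder makes $\mathcal O(d\log^2T)$ oracle calls and plays $p_t=P(\widehat y_t)$ for predictions satisfying*
$$\mathbb E\sum_{t=1}^T\|\widehat y_t-f^*(x_t)\|_{p_t}^2=\mathcal O(d\beta\log^2T).$$

The rule may be discontinuous or deterministic, and no exploration is added to it. Summing (2) gives the regret bound.

**Corollary 5** (Offline regret of every $\delta$-certified rule). *If $P$ is also $\delta$-certified with $(\alpha,\eta)$, then*
$$\mathrm{Reg}(T)\le T\,\mathbb E\,\alpha(f^*(x))+\mathcal O(\eta d\beta\log^2T).$$

The smallest constant $\alpha$ for which a certified rule exists is
$$\mathrm{dec}_\eta(\mathcal G)=\sup_y\min_p\sup_{f\in\mathcal G}\big\{r(f,p)-\eta\|y-f\|_p^2\big\}.$$
This is the decision-estimation coefficient with unrestricted reference predictions (Foster et al., 2021; 2023). Whenever $\mathrm{dec}_\eta(\mathcal G)\le C/\eta$ for all $\eta$, tuning $\eta$ gives regret $\mathcal O(\sqrt{Cd\beta T}\log T)$ from an offline oracle. This covers nonconvex reward structures and episodic reinforcement learning with contexts.

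### 4.4 How much must an offline oracle cost?

A *black-box reduction* knows $\mathcal G$, $T$, $\beta$ and the context distribution. It sees its own contexts and losses, and may call the oracle any number of times on any subsets of its past examples. It has no other access to $f^*$ or $\mathcal F$.

**Theorem 6** (The factor $d$ is necessary). *Let $d\ge1$ be an integer, $\beta\ge1$, $T\ge2d\beta$, and $\delta(u,v)=|u-v|$. There are a class $\mathcal G$ of $2^d$ mean-loss vectors and a number $\eta>0$ with the following properties.*

1. *Some rule is $\delta$-certified with $(0,\eta)$, and $\mathrm{dec}_{\eta'}(\mathcal G)\le12/\eta'$ for every $\eta'>0$.*
2. *For every black-box reduction, some instance and oracle satisfying Assumptions 1 and 2 force*
$$\mathrm{Reg}(T)\ge\max\Big\{\frac{\eta d\beta}{1152},\ \frac{\sqrt{d\beta T}}{14}\Big\}.$$

On this class, any online oracle with cumulative error $\beta$ gives regret at most $\eta\beta$. Corollary 5 is therefore tight in the worst case up to $\log^2T$, and its tuned form up to $\log T$.

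The same class shows what removing coverage gains. For every allocation $p$, two of its models differ at some action by a squared amount at least $2^{d-1}$ times their squared distance under $p$ (Appendix D). A uniform coverage bound is thus exponential in $d$, while Ladder's cost is linear.

## 5 CONCLUSION

An offline oracle does not require the learner to restore the exploration that a certificate removed. Keeping earlier fits and accepting new predictions gradually is enough. This costs logarithmic factors in ordinary contextual bandits. In general problems it costs the entropy of the local model class, up to logarithms, and that cost can be unavoidable.

## A RELATED WORK AND LIMITATIONS

**Offline reductions.** Simchi-Levi & Xu (2022) obtain the minimax rate from offline regression. Qin & Zhang (2026) extend their method to structured actions through a coefficient that combines regret with coverage, and Qian et al. (2024) treat tabular contextual MDPs. These works design exploration for the offline oracle. We start from a given certified rule, which may have no coverage. Replaying past fits at the current context is an idea of Xu & Zeevi (2020).

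**From offline to online estimation.** The closest work is Foster et al. (2024). They convert offline into online estimation at a cost of $\log|\mathcal F|$ by maintaining a version space over $\mathcal F$, and they give simpler reductions under coverability. They also prove lower bounds for estimation, including the failure of memoryless methods. Ladder uses IID contexts and its control of the actions to replace $\mathcal F$ by the local class, and it calls the oracle only $\mathcal O(d\log^2T)$ times. Our lower bounds follow their theme of an oracle that withholds information, but concern regret.

**First-order bounds.** Foster & Krishnamurthy (2021) obtain first-order regret from an online oracle. Recent work treats large action spaces (arXiv:2612.34157) and agnostic policy classes (arXiv:2612.44162). The latter proves a $\sqrt T$ barrier at zero optimal loss for proper algorithms, a different restriction from that in Proposition 1. Theorem 2 applies to an arbitrary certified rule and retains its exploration savings.

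**Borrowed tools.** Ladder uses weighted majority (Littlestone & Warmuth, 1994) and the metric median of Nemirovski and Yudin, as presented by Hsu & Sabato (2016). Testing challengers on doubling budgets appears in Wu et al. (2021). Counting multiplicative increases of sample sizes is standard for rarely switching algorithms (Abbasi-Yadkori et al., 2011).

**Limitations.** Contexts must be IID. We have not optimized constants or logarithms, and we report no experiments. Each round evaluates all stored fits. Ladder also enumerates $\mathcal G_0$, so its running time can be exponential in $d$. Theorem 6 does not apply to learners that know $\mathcal F$.

## B FROZEN REDUCTIONS AND THE ANALYSIS OF RAMP

### B.1 Proof of Proposition 1

Use one context. Let $y^0=(1/T,1/T)$, and write the first epoch's allocation as $P_1(y^0)$. Some action $a$ has $\sum_jn_jP_j(y^0)_a\ge T/2$. Give it loss one and the other action loss zero.

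On a sample containing $X$ plays of $a$, the oracle returns $y^0$ with probability $1/(1+X)$. Otherwise it returns the true means clipped to $[1/T,1-1/T]$. For $X\sim\mathrm{Bin}(n,q)$ we have $q\,\mathbb E[1/(1+X)]\le1/(n+1)$. The KL risk is therefore at most
$$-\log(1-1/T)+\frac{\log T}{n+1}\le\frac{2+\log T}{n}.$$

Let $R=\mathrm{Reg}(T)$, which is the expected total number of plays of $a$. By Jensen's inequality, each fit equals $y^0$ with probability at least $1/(1+R)$. Hence $R\ge T/(2(1+R))$, which gives the claim. □

### B.2 Two elementary facts

For $u\in[0,1]$, $v\in(0,1)$ and $\eta\ge4$,
$$|u-v|\le\min\{u,v\}/\eta+\eta\,\mathrm{KL}(u\|v).\tag{5}$$
To see this, write $k=\mathrm{KL}(u\|v)$. The second derivative of $w\mapsto\mathrm{KL}(w\|v)$ is at least $1/w$, so $(u-v)^2\le2k\max\{u,v\}$. Solving this quadratic inequality gives $|u-v|\le\sqrt{2k\min\{u,v\}}+2k$. The AM–GM inequality then yields (5).

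**Lemma 7** (An action is rarely near its cap). *At any context, each action $a$ has $p_{j,a}\ge K\bar p_a/2$ in at most $K/8$ epochs $j\ge2$.*

*Proof.* A complete epoch has $n_j\ge t_j/(2K)$, so each such epoch multiplies $N_a$ by at least $5/4$. Since $1/A\le N_a\le T$, and at most one epoch is truncated, the count is at most $1+\log_{5/4}(AT)\le K/8$. □

### B.3 Proof of Theorem 2

Each complete epoch after the first multiplies $t_j$ by at least $1+1/(2K)$. The number of oracle calls is thus $J=\mathcal O(K\log T)$.

Fix a context, its true means $f$, and an optimal action $*$. In an epoch $j\ge2$, write $p=p_j$ and
$$k_a=\mathrm{KL}(f_a\|y_a),\quad \kappa=p^\top k,\quad\bar\kappa=\bar p^\top k,\quad\bar r=\bar p^\top f-f_*,\quad\Lambda=q^\top\tilde y.$$
We have $\tilde y_a\ge\mu$ for all $a$, with equality on the support of $u$. Hence
$$p^\top y\le p^\top\tilde y=\mu+\tfrac12\sum_aq'_a(\tilde y_a-\mu)\le\Lambda.$$
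By (5),
$$p^\top f\le(1+1/\eta)\Lambda+\eta\kappa.\tag{6}$$

Call the epoch *lagging* if $y_*<\mu$ or $q_*>K\bar p_*$. In the first case $u_*=K\bar p_*$, and in the second $q'_*=K\bar p_*$. Either way $p_*\ge K\bar p_*/2$, so Lemma 7 allows at most $K/8$ lagging epochs.

**Epochs that do not lag.** Here $\tilde y_*=y_*$ and $q_*\le2p_*$. Let $f'$ agree with $\tilde y$ except that $f'_*=f_*$. Apply (1) to the prediction $\tilde y$ and the vector $f'$. Since $\min_af'_a\le f_*$,
$$(1-\rho)q^\top f'\le f_*+\eta q_*k_*\le f_*+2\eta\kappa.$$
Also, (5) gives $\Lambda-q^\top f'=q_*(y_*-f_*)\le f_*/\eta+2\eta\kappa$. Using $(1-\rho)^{-1}\le1+2\rho\le2$, we obtain
$$\Lambda\le(1+2\rho+1/\eta)f_*+6\eta\kappa.\tag{7}$$

**Lagging epochs.** Applying (1) with both vectors equal to $\tilde y$ gives $\Lambda\le(1+2\rho)\mu$. The actions with $y_a<\mu$ are filled to their caps, so their $\bar p$-mass is at most $1/K\le1/2$. By (5),
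$$\tfrac12(\mu-f_*)\le\sum_a\bar p_a(y_a-f_*)_+\le\bar r+(f_*+\bar r)/\eta+\eta\bar\kappa.$$
Therefore
$$\Lambda\le(1+2\rho)\big[(1+2/\eta)f_*+3\bar r+2\eta\bar\kappa\big].\tag{8}$$

**Summing over epochs.** Combining (6)–(8) and restoring the epoch index, there is an absolute constant $c$ with
$$p_j^\top f-f_*\le c\big[(\rho+1/\eta)f_*+\eta(\kappa_j+\bar\kappa_j)\big]+8\bar r_j\mathbf 1\{j\text{ lags}\}.$$
The regret accumulated before epoch $j$ is $t_j\bar r_j$, and $n_j\le t_j/K$. The last term thus multiplies accumulated regret by at most $1+8/K$, and it does so at most $K/8$ times. It follows that
$$\sum_jn_j(p_j^\top f-f_*)\le e\Big[K+c(\rho+1/\eta)Tf_*+c\eta\sum_{j\ge2}n_j(\kappa_j+\bar\kappa_j)\Big].\tag{9}$$

**The prediction error.** Let $C_a=\sum_in_ip_{i,a}\mathrm{KL}(f_a\|z_{i,a})$, summed over all fits. Convexity of KL in its second argument gives $N_{j,a}k_{j,a}\le C_a$. Thus
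$$\sum_{j\ge2}n_j(\kappa_j+\bar\kappa_j)\le\sum_aC_a\sum_{j\ge2}\Big(\frac{n_jp_{j,a}}{N_{j,a}}+\frac{n_j}{t_j}\Big).$$
Since $p_{j,a}\le\frac32K\bar p_a$, both ratios lie in $[0,3/2]$, where $\xi\le2\log(1+\xi)$. They are the relative increments of $N_{j,a}$ and $t_j$, so the logarithms telescope. The inner sum is at most $4\log(AT)$.

By (4), $\mathbb E\sum_aC_a\le J\beta$. Taking expectations in (9) proves the first bound. Substituting $\rho=5A/\gamma$ and $\eta=14\gamma$ proves the second. □

### B.4 Proof of Proposition 3

If $\bar p_b\ge1/K$, then $u$ is the point mass at $b$ and $\tilde y=y$. Hence $p_{j,a}=q'_a/2\le P(y)_a/2$ for $a\ne b$. Otherwise $u_b=K\bar p_b$, and Lemma 7 bounds the number of such epochs.

In the first case $p_{j,b}\ge1/2$, so $\bar p_b\ge1/K$ persists while $b$ stays greedy. If $b$ never changes, the exceptional epochs therefore come first. They end by round $K(1+1/K)^{K/8}<2K$. □

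## C THE ANALYSIS OF LADDER

### C.1 Every failure contradicts many models

**Lemma 8** (Median property). *Let $y$ be the median of $w$. For any allocation $p$ and vector $z$, if the set $G=\{g:\|g-z\|_p^2\le\varepsilon\}$ has $w(G)\ge3/4$, then $\|y-z\|_p^2\le36\varepsilon$.*

*Proof.* Fix $a$ and put $R=R_a(z_a)$. Any $g_a$ within distance $R$ of $z_a$ has $R_a(g_a)\le2R$, so $R_a(y_a)\le2R$. The balls of radius $R$ about $z_a$ and $2R$ about $y_a$ both have mass above $1/2$. They intersect, so $\delta(y_a,z_a)\le3R$.

By minimality of $R$, the models with $\delta(g_a,z_a)\ge R$ have mass at least $1/2$. Those among them that lie in $G$ have mass at least $1/4$. Hence
$$\sum_{g\in G}w(g)\,\delta(g_a,z_a)^2\ge R^2/4\ge\delta(y_a,z_a)^2/36.$$
Average over $a\sim p$. The left side becomes at most $\varepsilon$. □

### C.2 A deterministic bound at one context

Fix $g\in\mathcal G_0$ and an arbitrary sequence of fits. For an epoch of length $n$, with prediction $y$, allocation $p=P(y)$ and fit $z$, define
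$$\ell=n\|y-g\|_p^2,\qquad c=n\|z-g\|_p^2,\qquad o=n\|y-z\|_p^2.$$
These are the learner's error, the oracle's error and the observed discrepancy. The triangle inequality gives
$$\ell\le2o+2c,\qquad o\le2\ell+2c.\tag{10}$$
Let $E_s$ and $C_s$ be the sums of $\ell$ and $c$ over stage $s$, with $C_{-1}=0$.

**Lemma 9** (The learner's error is linear in the oracle's). *There is an absolute constant $c_0$ such that, over the first $S$ complete stages,*
$$\sum_{s<S}E_s\le48WS+c_0\sum_{s<S}C_s.$$

*Proof.* **Challengers.** Consider the last epoch in which a given challenger is used. Its error doubles from each epoch to the next, so its total error is at most twice the error in that epoch.

If that epoch is the first of the ladder, the total is at most $1\le\theta_s$. Otherwise the preceding epoch had $o\le\theta_s$, and so $\ell\le2\theta_s+2c$ there. The total is then at most $8\theta_s+8c$. Together, the challengers of stage $s$ contribute at most $8W\theta_s+8C_s$.

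**Reserves.** Each reserve in stage $s\ge1$ comes from its own epoch of length $2^{s-1}$ in the previous stage. There $o\le m_{s-1}\le2\theta_s$, and so $\ell\le4\theta_s+2c$.

The reserve now serves two ladders, whose total length is less than $8\cdot2^{s-1}$. The $W/2$ reserves therefore contribute at most $16W\theta_s+16C_{s-1}$. Altogether,
$$E_s\le24W\theta_s+8C_s+16C_{s-1}.\tag{11}$$

**Failures.** Suppose stage $s$ has $F$ failures. By Lemma 8 with $\varepsilon=\theta_s/(36n)$, each one halves more than a quarter of the total weight. The weight of $g$ is halved only in epochs with $c>\theta_s/36$. Comparing its final weight with the total gives
$$2^{-36C_s/\theta_s}\le|\mathcal G_0|\,(7/8)^F,$$
and hence $F\le8d+200C_s/\theta_s$.

**Thresholds.** If $F\le W/2$, at least $W/2$ challengers finish their ladders without failure, so $m_s\le\theta_s$.

If $F>W/2$, then $W\ge32d$ implies $W\theta_s\le800C_s$. At least $W/2$ final epochs have discrepancy at least $m_s$. By (10) and (11),
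$$Wm_s/2\le2E_s+2C_s\le c_1(C_s+C_{s-1})$$
for an absolute constant $c_1$. In both cases,
$$W\theta_{s+1}\le W+\tfrac12W\theta_s+c_1(C_s+C_{s-1}).$$
Summing from $\theta_0=1$ gives $\sum_{s<S}W\theta_s\le2WS+4c_1\sum_{s<S}C_s$. Substitute this into the sum of (11). □

### C.3 Proof of Theorem 4

Stage $s$ lasts at least $2^{s+1}$ rounds, so the number of stages begun is $S\le1+\log_2T$. The number of oracle calls is $J\le WS^2=\mathcal O(d\log^2T)$.

Fix a context, let $f=f^*(x)$, and choose $g\in\mathcal G_0$ within $T^{-1/2}$ of $f$ at every action. For the analysis, complete the last stage and take $z=g$ for every fit that was not actually made. This adds no oracle error and cannot reduce the learner's error, so Lemma 9 applies.

The actual epochs have total length $T$, which gives $\sum_jn_j\|f-g\|_{p_j}^2\le1$. Let $y_j$ be the prediction used in epoch $j$. The triangle inequality, applied on both sides of Lemma 9, yields
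$$\sum_jn_j\|y_j-f\|_{p_j}^2=\mathcal O\Big(WS+\sum_{j\le J}n_j\|z_j-f\|_{p_j}^2\Big).$$
This holds for every context and every sequence of fits. By (4), its expectation is $\mathcal O(WS+J\beta)=\mathcal O(d\beta\log^2T)$. □

## D THE LOWER BOUND

We prove Theorem 6. Put
$$m=\lceil2T/d\rceil,\qquad\varepsilon=\sqrt{\beta/(4m)},\qquad\eta=24/\varepsilon.$$
The assumption $T\ge2d\beta$ gives $\varepsilon\le1/4$ and $dm\le3T$.

**The local class.** Actions are the nonempty binary strings of length at most $d$, viewed as nodes of a tree. Each leaf $u\in\{0,1\}^d$ defines Bernoulli losses with means
$$g^u_a=\tfrac12-\varepsilon\mathbf 1\{a\text{ is a prefix of }u\}-\varepsilon\mathbf 1\{a=u\},$$
where $u$ counts as a prefix of itself. Every action other than $u$ has regret between $\varepsilon$ and $2\varepsilon$.

The models of two sibling leaves differ by $2\varepsilon$ at those two actions and agree elsewhere. Every allocation gives some sibling pair mass at most $2^{1-d}$. This proves the claim about coverage in Section 4.4.

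**A certified rule.** Given $y$, mark the actions with $y_a\le(1-\varepsilon)/2$. Descend from the root through marked children until this is impossible, and let $v$ be the node reached. Play uniformly on $v$ and its children, omitting the root.

If $v=u$, the regret is zero. Otherwise, either $v$ is marked and off the path to $u$, or a child of $v$ is unmarked and on the path. One of at most three played actions then has prediction error at least $\varepsilon/2$, so $\|y-g^u\|_p^2\ge\varepsilon^2/12$. Since the regret is at most $2\varepsilon$,
$$r(g^u,p)\le\eta\|y-g^u\|_p^2,\qquad r(g^u,p)\le\sqrt{48}\,\|y-g^u\|_p\le\frac{12}{\eta'}+\eta'\|y-g^u\|_p^2.$$
This proves the first part.

**The instance and the oracle.** Contexts are uniform on a set of size $2T^2$. Draw independent uniform leaves $u(x)$ and set $f^*(x)=g^{u(x)}$. The *score* of an example $(x,a)$ is the length of $a$ if $a$ is a prefix of $u(x)$, and zero otherwise.

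Given a sample, the oracle finds its $m$-th largest score $k$, padding with zeros if necessary. At every context, it reports the true mean of each action of length at most $k$, and $1/2$ for all longer actions.

This fit errs by at most $2\varepsilon$, and only on examples with score above $k$. A fresh example has such a score only if fewer than $m$ of the $n$ sample scores are at least as large as its own. By exchangeability, this has probability at most $m/(n+1)$. The risk is therefore at most $4\varepsilon^2m/(n+1)\le\beta/n$. Assumption 2 holds for every choice of the leaves.

**The oracle reveals the tree slowly.** With probability at least $3/4$, the $T$ contexts are distinct. Condition on such a sequence; the leaves remain independent and uniform.

Let $Z_t$ be the score in round $t$. Among $Z_1,\dots,Z_{t-1}$, padded with zeros, let $k_t$ be the $m$-th largest value and $\Sigma_t$ the sum of the $m$ largest values. Then
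$$\Sigma_{t+1}=\Sigma_t+(Z_t-k_t)_+,\qquad mk_t\le\Sigma_t.$$

Before round $t$, reveal all of $u(x_s)$ for $s<t$, and the first $k_t$ bits of $u(x)$ for every $x$. This determines the oracle's answer on every subset of past examples, because the $m$-th largest score of a subset is at most $k_t$. The choice of bits to reveal depends only on past actions and on bits already revealed. The last $d-k_t$ bits of $u(x_t)$ are therefore uniform, given everything the learner knows.

An action of length $k_t+i$ is thus on the path with conditional probability at most $2^{-i}$. Hence
$$\mathbb E(Z_t-k_t)_+\le\max_{i\ge1}i2^{-i}=\tfrac12,\qquad\mathbb Ek_t\le\frac T{2m}\le\frac d4.$$
By Markov's inequality, $k_t<d$ with probability at least $3/4$. In that case the learner misses the optimal leaf with conditional probability at least $1/2$.

Regret is nonnegative on the remaining context sequences. Its average over the leaves is therefore at least
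$$\tfrac34\cdot\tfrac34\cdot\tfrac12\,\varepsilon T\ge\varepsilon T/4,$$
and some fixed choice of leaves attains this bound. Finally, $dm\le3T$ gives $\eta d\beta=96dm\varepsilon\le288\varepsilon T$ and $\varepsilon T\ge\sqrt{d\beta T/12}$. These two inequalities prove the second part. □
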